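# The first saddle escape in wide ReLU networks: The mean label beats the optimal direction

Claude

*Autonomous unpublished manuscript*

## Abstract

A deep ReLU network with small initial weights begins training next to the saddle at the origin. Bantzis, Simon and Jacot (2025) proved that the fastest direction of escape from this saddle is approximately low-rank, and conjectured that wide networks find this direction. We analyze the escape that actually occurs from Gaussian initialization, at every depth $L\ge3$ and every large width, for well-conditioned high-dimensional inputs with non-centered scalar labels. The network first learns a constant function, using approximately rank-one weights in all layers but the first. It then escapes at a speed that is optimal up to a factor independent of depth, width and dimension, which gives a low-rank bias along the true trajectory. If the network is moderately deep, or the two classes are orthogonal, its outputs keep the sign of the mean label, even when the other sign offers a much faster escape. The conjecture is therefore false at every depth $L\geq 3$: on a fixed dataset, the probability of reaching even a small fraction of the optimal speed can decay exponentially in the width.

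## 1 Introduction

The scale of the initial weights largely determines how a deep neural network is trained. With large weights, a wide network behaves like a kernel method (Jacot et al., 2018; Chizat et al., 2019). With small weights it learns features, and the loss typically alternates between long plateaus and sudden drops. In linear networks the plateaus correspond to saddles of increasing rank (Saxe et al., 2014; Li et al., 2021; Jacot et al., 2021). Any extension of this picture to deep ReLU networks has to begin by saying how gradient flow (GF) leaves the first saddle, which lies at the origin.

### 1.1 Escape directions

Near the origin, the neurons of a shallow ReLU network evolve independently and align with a few directions (Maennel et al., 2018; Boursier and Flammarion, 2025). For orthogonal inputs the entire trajectory is known (Boursier et al., 2022; Town et al., 2026).

In deep networks the neurons interact from the start. Kumar and Haupt (2025a,b) show that, if it escapes, GF aligns with a critical point of a homogeneous function on the sphere. They assume locally Lipschitz gradients, which excludes the ReLU, and they do not determine which critical point is reached. The first escape of deep nonlinear networks is also studied by Rawal and DeWeese (2026).

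The closest work is that of Bantzis et al. (2025). They assign a speed to each escape direction of a deep ReLU network and prove that the fastest one is approximately rank one in its deeper layers. They also obtain a weaker low-rank bound for any direction whose speed is bounded below. These results concern the loss landscape. To apply them to training, one needs to know which direction GF takes, or at least how fast that direction is.

### 1.2 The role of width

Conjecture (1) of Bantzis et al. (2025) proposes an answer: at large width, training finds the optimal escape direction. The reasoning is that a wide network should contain a subnetwork close to the optimal one, which should then outgrow the rest. Their experiments at depth three support this. The infinite-width limit of the dynamics (Yang and Hu, 2021; Bordelon and Pehlevan, 2022) is too implicit to settle the question directly.

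We find that width has a competing effect. A wide random ReLU layer maps all unit inputs to vectors with a common positive component. The constant function is therefore available at initialization, although in high dimension it would be slow to build from scratch, and the upper layers commit to it before the first layer has moved. Early learning of constants was studied by Rubruck et al. (2024), theoretically in linear networks with biases and empirically in networks without biases.

### 1.3 Contributions

Theorem 3.2 describes the first phase of training on high-dimensional data. All layers but the first form a rank-one chain, which computes a constant with the sign of the mean label.

Theorem 3.1, our main result, follows GF through the rest of the escape. It bounds the speed from below, deduces a low-rank bias, and gives conditions under which the sign never changes. Nothing is assumed about the trajectory, and the results hold for every solution of the nonsmooth flow.

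Section 4 uses this to disprove the conjecture at every depth $L\ge3$, with an arbitrarily large gap in speed. On the same data the conjecture holds at depth two.

## 2 Saddle at the Origin

We consider a bias-free network of depth $L$, with hidden layers of width $n$ and one output:
$$z_0=x,\qquad p_\ell=W_\ell z_{\ell-1},\qquad z_\ell=\sigma(p_\ell),\qquad f=p_L,$$
where $\sigma$ is the ReLU and $\theta=(W_1,\dots,W_L)$. The inputs $x_1,\dots,x_N\in\mathbb R^d$ are unit vectors.

We write $|\cdot|$ for the Euclidean or Frobenius norm, and $|\cdot|_{op}$, $|\cdot|_*$ for the operator and nuclear norms. The average over the data is $\langle\cdot\rangle$, and $\|v\|=\langle|v|^2\rangle^{1/2}$. The entrywise positive and negative parts of $v$ are $v_+,v_-\ge0$.

Given a $C^1$ cost $\mathcal C$ of the $N$ outputs, let $y_i=-N\partial_i\mathcal C(0)$. For the square and logistic losses these are the labels up to a constant, and we call them labels in general. To first order in the outputs, the loss is $\mathcal C(0)-F(\theta)$, where
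$$F(\theta)=\langle yf\rangle .$$
The function $-F$ is the *localized loss* of Bantzis et al. (2025).

### 2.1 Gradient Flow on the Localized Loss

A *gate* $D_\ell$ is a diagonal matrix with entries $1$ where $p_\ell>0$, $0$ where $p_\ell<0$, and any value in $[0,1]$ where $p_\ell=0$. Backpropagation sets $b_L=1$, $q_\ell=W_{\ell+1}^\top b_{\ell+1}$ and $b_\ell=D_\ell q_\ell$. A solution of GF is an absolutely continuous curve such that, for almost every $t$,
$$\dot W_\ell=\langle y\,b_\ell z_{\ell-1}^\top\rangle,\qquad \ell=1,\dots,L.\tag{1}$$
Here $\langle\cdot\rangle$ may also average over several choices of gates for each input, so all solutions in the sense of Clarke are included. Solutions exist but need not be unique. We always take them maximal.

The initialization $\theta^0$ has independent $\mathcal N(0,1/n)$ entries. By homogeneity, any other variance gives the same curves up to scaling. Equation (1) is the limit of GF on the true loss as the initialization scale vanishes: after rescaling weights and time, true trajectories converge along subsequences to solutions of (1), up to their exit from any fixed ball.

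### 2.2 Escape Speeds and the Data

The *speed* of $\theta$ is $s(\theta)=F(\sqrt L\,\theta/|\theta|)$. Its maximum $s^*$ is the optimal escape speed. The speed is nondecreasing along (1), and we denote its limit by $s_\infty$. A *limit direction* is a limit point of $\sqrt L\,\theta(t)/|\theta(t)|$ at the end of the trajectory.

We assume that the mean label is nonzero. Rescaling time, and changing the sign of $W_L$ if needed, we normalize it to one:
$$\langle y\rangle=1,\qquad \|y\|\le\Gamma,\qquad \kappa:=|\langle xx^\top\rangle|_{op}.$$
Thus "positive" always means "of the sign of the mean label". We always have $\kappa\ge1/d$, with equality for isotropic inputs. Since $\|f\|\le\sqrt\kappa\prod_\ell|W_\ell|$, we also have $s^*\le\Gamma\sqrt\kappa$.

## 3 Speed, Rank and Sign of the Escape

**Theorem 3.1.** *Fix $L\ge3$, $\Gamma,K\ge1$ and $0<\varepsilon\le1/20$. There are $d_0,n_0,c>0$, depending only on these numbers, such that the following holds whenever $d\ge d_0$, $\kappa\le K/d$ and $n\ge n_0$. With probability at least $1-e^{-cn}$, every solution of (1) has these properties.*

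1. ***Speed.** It diverges in finite time, and*
$$s_\infty\ \ge\ \frac{1-\varepsilon}{\sqrt{2\pi d}}\ \ge\ \frac{1-\varepsilon}{\Gamma\sqrt{2\pi K}}\;s^*.$$

2. ***Rank.** At every limit direction, the singular values $s_1\ge s_2\ge\cdots$ of the activation matrix $(z_\ell(x_i))_{i\le N}$ of hidden layer $\ell$ satisfy*
$$\frac{\sum_{j\ge2}s_j^2}{\sum_{j\ge1}s_j^2}\le(14K\Gamma^2)^2\,2^{-\ell}.$$

3. ***Sign.** Suppose that either (a) $L\ge12+2\log_2(K\Gamma^2)$, or (b) $x_i\perp x_j$ whenever $y_i>0>y_j$. Then every limit direction has $W_L\ge0$, and hence $f\ge0$ on all of $\mathbb R^d$.*

No relation between $n$, $d$ and $N$ is imposed beyond the stated hypotheses. In particular, the dataset can be fixed while the width tends to infinity.

### 3.1 The Network First Learns a Constant

The sign is chosen in an early phase, whose description requires only that $\kappa$ be small. Let $\Delta_\ell=W_\ell-W_\ell^0$, and let $\Lambda(t)$ be the length of the path traveled by $(W_2,\dots,W_L)$. Put
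$$r=\Lambda/\sqrt{L-1},\qquad \gamma=(2\pi)^{-1/2},\qquad u_1=n^{-1/2}(1,\dots,1)^\top,\qquad u_L=1.$$

**Theorem 3.2.** *Fix $L\ge3$ and $\Gamma$. There is a constant $C$ with the following property. For every $R\ge2$ there are $\kappa_0,n_0,c>0$ such that, if $\kappa\le\kappa_0$ and $n\ge n_0$, then with probability at least $1-e^{-cn}$ every solution reaches $r=R$ by time $CR$. At each time with $2\le r\le R$, we have $|\Delta_1|\le1$, and there are nonnegative unit vectors $u_2,\dots,u_{L-1}$ with*
$$|\Delta_\ell-r\,u_\ell u_{\ell-1}^\top|\le C\sqrt{r\log r}\quad(2\le\ell\le L),\qquad \|f-\gamma r^{L-1}\|\le Cr^{L-2}\log r .$$

### 3.2 Sketch of proof

The usual way to follow a homogeneous flow is through the monotonicity of $F/|\theta|^L$ (Lyu and Li, 2020). This gives little at large width, because $|\theta^0|^2$ is of order $n$ or more. We need to normalize by the displacement instead, but $F$ is not homogeneous in the displacement.

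We first show that, uniformly near initialization, the fluctuations of $z_\ell$ around its mean $\bar z_\ell$ are small in every fixed direction. Each gradient $\dot W_\ell$ with $\ell\ge2$ is then close to the rank-one matrix $\beta_\ell\bar z_{\ell-1}^\top$, where $\beta_\ell=\langle yb_\ell\rangle$. For the last $k$ layers, regrouping factors gives
$$\prod_{j>L-k}|\beta_j||\bar z_{j-1}|=|\bar z_{L-k}|\prod_{L-k<j<L}|\beta_j||\bar z_j|\ \ge\ |\bar z_{L-k}|\,(F-C\Lambda^{k-1})_+^{k-1}.$$
This lower bound on the gradient shows that once $F$ grows like $\Lambda^k$, it continues to do so. If $F$ grows no faster, the bound is nearly tight. Tightness forces the backward signal at layer $L-k$ to be nearly nonnegative and nearly the same for all inputs, so that layer has a large gradient too. The growth exponent therefore climbs from $1$ to $L-1$, which yields Theorem 3.2.

Afterwards the initial weights are a small perturbation in operator norm, and a suitably normalized objective is almost monotone. This bounds the speed. As in Bantzis et al. (2025), a bound on the speed forces low rank. Finally, we show that the negative part of $W_L$ grows with a smaller exponent than $W_L$ itself.

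## 4 Wide networks do not always find the optimal escape direction

A chain of single neurons can compute $-\sigma(w\cdot x)$ for any unit vector $w$, using one unit of norm per layer. Hence $s^*\ge-\langle y\,\sigma(w\cdot x)\rangle$. On the other hand, part 3 of Theorem 3.1 gives $s_\infty\le\langle y_+f\rangle$ at any limit direction. The ratio $s_\infty/s^*$ does not depend on how the labels are normalized.

**Example 1 (Orthonormal inputs, any depth).** *Let $L\ge3$ and $M>1$. Take the standard basis of $\mathbb R^d$ as inputs, with labels $(1,\dots,1,-M\sqrt d)$. If $d$ is large enough, then for all large $n$, with probability at least $1-e^{-cn}$, every solution has $s_\infty\le s^*/M$.*

**Proof.** For large $d$ the mean label is at least $1/2$. Theorem 3.1 applies with $K=1$, $\Gamma=2\sqrt{1+M^2}$ and condition (b). It gives $s_\infty\le\|y_+\|\sqrt\kappa\le1/\sqrt d$. Taking $w=x_d$ gives $s^*\ge M/\sqrt d$. ∎

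At larger depths, neither orthogonality nor a large label is needed.

**Example 2 (Imbalanced classification).** *Let $M\ge6$ and $L\ge23+4\log_2M$. Suppose two thirds of the inputs have label $+1$ and second moment matrix at most $(2/d)I$. Suppose the others have label $-1$, second moment matrix at most $(4M^2/d)I$, and a mean of norm at least $M/\sqrt d$. If $d$ is large enough, then for all large $n$, with probability at least $1-e^{-cn}$, every solution has $s_\infty\le6s^*/M$.*

**Proof.** Theorem 3.1 applies with $K=4M^2$, $\Gamma=3$ and condition (a). It gives $s_\infty\le\frac23\sqrt{2/d}\le1/\sqrt d$. Taking $w$ along the mean of the negative class gives $s^*\ge(M/3-1)/\sqrt d\ge M/(6\sqrt d)$. ∎

These conditions hold on an open set of inputs. They are met, for instance, by large samples from $\mathcal N(0,I)$ and $\mathcal N(\mu,I)$ with $|\mu|=3M/2$, projected onto the sphere.

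### 4.1 Depth two: wide networks do find it

**Proposition 4.1.** *Let $L=2$, let the inputs be orthonormal, and let $y\neq0$. With probability tending to one as $n\to\infty$, every solution has $s_\infty=s^*$.*

On orthonormal data, a wide shallow network thus starts with the class whose labels have the larger $\ell^2$ norm. In the setting of Theorem 3.1, a wide deep network starts with the class whose labels have the larger $\ell^1$ norm.

## 5 Discussion: Saddle-to-Saddle dynamics

Our results cover the first escape only, and they leave several questions open.

**(1) Optimality within a sign.** A natural repair of the conjecture is that wide networks find the fastest direction among those with the sign of the mean label. We prove this only up to the factor $\Gamma\sqrt{2\pi K}/(1-\varepsilon)$.

**(2) Centered labels and several outputs.** When $\langle y\rangle=0$, the constant function does not reduce the localized loss and our argument does not start. We have also not treated vector outputs.

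**(3) Size of the thresholds.** The proof gives thresholds $d_0$ and $n_0$ that grow very quickly with the depth. We make no claim about their true size.

**(4) Bottleneck rank incremental learning.** Bantzis et al. (2025) also conjecture that training performs a greedy search over functions of increasing bottleneck rank. Section 4 shows that such a search cannot always take the steepest direction at each saddle. Its first step already depends on the random features present at initialization, however small their scale.

## A Proofs of Theorems

### A.1 Small Derivations

An absolutely continuous function has zero derivative almost everywhere on its zero set. The chain rule therefore holds along a solution for every choice of gates, at almost every time. Since $D_\ell p_\ell=D_\ell z_\ell=z_\ell$, we have $f=b_\ell\cdot p_\ell=b_\ell\cdot z_\ell=q_\ell\cdot z_\ell$ in every hidden layer. It follows that
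$$\dot F=|\dot\theta|^2,\qquad \tfrac12\partial_t|W_\ell|^2=\mathrm{Tr}[W_\ell^\top\dot W_\ell]=F.\tag{2}$$
In particular $|\dot\theta||\theta|\ge L|F|$, so $s(\theta)$ is nondecreasing. The same computation for one neuron shows that the squared norm of row $j$ of $W_{L-1}$ and the square of entry $j$ of $W_L$ have equal derivatives. This is the balancedness of Du et al. (2018).

For a vector $v$ depending on the data point, write
$$\bar v=\langle v\rangle,\qquad\tilde v=v-\bar v,\qquad [v]=\sup_{|u|=1}\|u\cdot v\|.$$
Thus $[x]=\sqrt\kappa$. For a fixed matrix $A$ and a data-dependent vector $b$, arguing row by row gives
$$\|Av\|\le|A|\,[v],\qquad|\langle bv^\top\rangle|\le\|b\|\,[v].\tag{3}$$
Also, applying a 1-Lipschitz map to $v$ does not increase $\|\tilde v\|$.

We use three standard facts (see Vershynin, 2018).

- An $A$-Lipschitz function of independent $\mathcal N(0,1/n)$ variables exceeds its mean by $t$ with probability at most $e^{-nt^2/(2A^2)}$. Its variance is $O(A^2/n)$ and its fourth central moment is $O(A^4/n^2)$.
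- With probability $1-e^{-cn}$, we have $|W_\ell^0|_{op}\le3$ for all $\ell\ge2$.
- A subset of a ball of radius $R'$ in $\mathbb R^m$ contains a $t$-net of size at most $(1+2R'/t)^m$.

In A.2 and A.3, constants $C,c>0$ depend only on $L$ and $\Gamma$, except for the rate $c$ in probability bounds.

### A.2 Features Near Initialization

**Lemma A.1.** *Fix $R',\delta>0$. If $\kappa$ is small enough and $n$ is large enough in terms of $L,R',\delta$, the following holds with probability at least $1-e^{-cn}$. For every $\theta$ with $|\theta-\theta^0|\le R'$ and every hidden layer $\ell$:*

*(a) $[\tilde z_\ell]\le\delta$ and $|\bar z_1-\gamma u_1|\le\delta$.*

*(b) $\|\tilde z_\ell\|^2\le C|\bar z_\ell|^{2/3}+\delta$. The restriction to any set $H$ of neurons satisfies $\|(\tilde z_\ell)_H\|^2\le C|H|/n+\delta$.*

*(c) If $\ell\ge2$, then for any choice of gates, the variance of $\bar z_\ell^\top D_\ell\bar z_\ell$ under $\langle\cdot\rangle$ is at most $\delta$.*

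**Proof.** In this proof, $o(1)$ is a quantity that can be made smaller than any given tolerance, uniformly and with probability $1-e^{-cn}$, by taking $\kappa$ small and $n$ large.

*Step 1: a surrogate network.* Let $g\sim\mathcal N(0,I_n/n)$, and let $\mathbb E$ denote expectation over $g$. For vectors $\nu=(\nu_2,\dots,\nu_{L-1})$ define
$$P_1=g,\qquad\zeta_\ell=\sigma(P_\ell),\qquad m_\ell=\mathbb E\zeta_\ell,\qquad P_\ell=\nu_\ell+W_\ell^0(\zeta_{\ell-1}-m_{\ell-1}).$$
Note that $m_1=\gamma u_1$. When the initial operator norms are at most 3, these maps are $C$-Lipschitz in $g$ and in $\nu$. Each coordinate of $\zeta_\ell$ then has variance at most $C/n$ and fourth central moment at most $C/n^2$. Nonnegativity gives $\mathbb E|\zeta_{\ell,j}-m_{\ell,j}|\le2m_{\ell,j}$. Two applications of Hölder's inequality yield
$$\mathbb E|\zeta_\ell-m_\ell|^2\le\sum_j(2m_{\ell,j})^{2/3}(C/n^2)^{1/3}\le C|m_\ell|^{2/3}.\tag{4}$$

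To a given $\theta$ we associate $\nu_\ell=W_\ell m_{\ell-1}$, defined recursively in $\ell$. Since $|m_\ell|\le|\nu_\ell|+C$, this $\nu$ lies in a ball $\mathcal B$ whose radius depends only on $L$ and $R'$.

*Step 2: concentration over the data.* Fix $\eta>0$ and define $1/\eta$-Lipschitz maps
$$S_-(p)_j=n^{-1/2}\min\{1,\sigma(\sqrt n\,p_j)/\eta\},\qquad S_+(p)_j=n^{-1/2}\min\{1,\sigma(\sqrt n\,p_j+\eta)/\eta\}.$$
The $j$-th entry of any gate at $p$ lies between $\sqrt nS_-(p)_j$ and $\sqrt nS_+(p)_j$.

Condition on $W_2^0,\dots,W_{L-1}^0$, and evaluate the surrogate at the points $W_1^0x_i$, each of which has the law of $g$. If $\phi$ is $A$-Lipschitz, then by (3) the number $\|\phi(W_1^0x)\|$ is an $A\sqrt\kappa$-Lipschitz function of $W_1^0$. Hence it exceeds $(\mathbb E\phi^2)^{1/2}+t$ with probability at most $e^{-nt^2/(2A^2\kappa)}$.

Apply this to $\phi=|(\zeta_\ell-m_\ell)_H|$, and to $\phi=u\cdot(S(P_\ell)-\mathbb ES(P_\ell))$ for $S\in\{\sigma,S_-,S_+\}$. Take a union bound over all $H$, a $\frac12$-net of unit vectors $u$, and a fine net of $\mathcal B$. There are $e^{O(n)}$ events, with a constant independent of $\kappa$, so the union bound succeeds for small $\kappa$. Uniformly in $\nu\in\mathcal B$ and $H$, we obtain
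$$[S(P_\ell)-\mathbb ES(P_\ell)]=o(1),\qquad\|(\zeta_\ell-m_\ell)_H\|^2\le\mathbb E|(\zeta_\ell-m_\ell)_H|^2+o(1).\tag{5}$$

For the $\nu$ associated to $\theta$, we have $\|p_1-P_1\|\le R'\sqrt\kappa$ and
$$p_\ell-P_\ell=W_\ell(z_{\ell-1}-\zeta_{\ell-1})+\Delta_\ell(\zeta_{\ell-1}-m_{\ell-1}).$$
By (3), (5) and induction, $\|p_\ell-P_\ell\|=o(1)$. Hence $\bar z_\ell=m_\ell+o(1)$. Parts (a) and (b) now follow from (4), (5) and the bound $C/n$ on the coordinate variances.

*Step 3: few preactivations are near zero.* Fix $\ell\ge2$ and $\tau_0>0$, and condition on $W_2^0,\dots,W_{\ell-1}^0$. Put
$$\tau^2=\mathbb E|\zeta_{\ell-1}-m_{\ell-1}|^2,\qquad J=u_1\cdot\mathbb E(S_+-S_-)(P_\ell).$$
Fix $\nu$ with $\tau\ge\tau_0$. For fixed $g$, the variable $\sqrt nP_{\ell,j}$ is Gaussian under $W_\ell^0$, with standard deviation $|\zeta_{\ell-1}-m_{\ell-1}|$. Under $g$, this standard deviation has variance $O(1/n)$. The mean of $J$ over $W_\ell^0$ is therefore at most
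$$\mathbb E\min\{1,\eta/|\zeta_{\ell-1}-m_{\ell-1}|\}\le2\eta/\tau_0+o(1).$$

The covariance of $\zeta_{\ell-1}$ has operator norm at most $C/n$, so $J$ is $C/(\eta\sqrt n)$-Lipschitz in $W_\ell^0$. A deviation of size $t$ thus has probability at most $e^{-c\eta^2t^2n^2}$. A net argument gives $J\le2\eta/\tau_0+o(1)$ for all $\nu\in\mathcal B$ with $\tau\ge\tau_0$.

*Step 4: proof of (c).* Drop the index $\ell$, and let $X=\sum_j\bar z_j^2D_{jj}$. This is bounded in terms of $L$ and $R'$, so it suffices to show that $X$ is close in mean to a constant. If $D_{jj}<1$, then $\tilde z_j=-\bar z_j$. Hence for any set $H$,
$$0\le\sum_{j\in H}\bar z_j^2(1-D_{jj})\le|\tilde z_H|^2.\tag{6}$$

If $\tau<\tau_0$, let $H$ contain all neurons. By (5), $X$ is within $9\tau_0^2+o(1)$ of $|\bar z|^2$ in mean.

Otherwise let $H=\{j:\sqrt n\,\bar z_j>T\}$, so that $|H|/n\le|\bar z|^2/T^2$. By (6), the contribution of $H$ to $X$ is within $C|\bar z|^2/T^2+o(1)$ of a constant in mean. The rest of $X$ lies between $v\cdot S_-(p)$ and $v\cdot S_+(p)$, where $v_j=\sqrt n\,\bar z_j^2\mathbf 1_{j\notin H}$ satisfies $0\le v\le T^2u_1$. By (5), these two bounds are within $o(1)$ in mean of constants that differ by at most $T^2J$.

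Choosing $\tau_0$ small, then $T$ large, then $\eta$ small proves (c). ∎

**Lemma A.2.** *For fixed $\delta>0$, small $\kappa$ and large $n$, with probability at least $1-e^{-cn}$ the initialization satisfies $\big||W_1^0|^2/d-1\big|\le\delta$, $\|z_{L-1}\|\ge2^{-L}$ and $|F|\le\delta$.*

**Proof.** The first claim is a chi-square bound. For a fixed input, each hidden layer multiplies the norm by at least $1/2$, except with probability $e^{-cn}$. By Markov's inequality this holds in all layers for at least half of the inputs, with the stated probability. This gives the second claim. Finally, $F=W_L^0\langle yz_{L-1}\rangle$. The vector $\langle yz_{L-1}\rangle$ is independent of $W_L^0$, and has norm at most $\Gamma3^L\|z_1\|\le C$ on the event of Lemma A.1. ∎

### A.3 The Network First Learns a Constant

We prove Theorem 3.2. We may assume that $R$ is large. We work on the events of Lemmas A.1 and A.2, with $R'=R\sqrt L+1$, up to the first time at which $r=R$ or $|\Delta_1|=1$. From now on, $o(1)$ denotes a quantity that tends to zero with $\delta$ and $\kappa$ for fixed $R$.

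**Basic estimates.** Let $\beta_\ell=\langle yb_\ell\rangle$, so that $\beta_L=1$. Lemma A.1 and (3) give, for $2\le\ell\le L$,
$$\dot W_\ell=\beta_\ell\bar z_{\ell-1}^\top+o(1),\qquad\|\tilde p_\ell\|\le3\|\tilde z_{\ell-1}\|+o(1)\le C.\tag{7}$$
They also give $\dot W_1=o(1)$ and $\|\tilde f\|=o(1)$, so $\bar f=F+o(1)$. Now expand
$$F=\beta_\ell\cdot\bar z_\ell+\langle y\,b_\ell\cdot\tilde z_\ell\rangle,\qquad\bar f=\bar q_\ell\cdot\bar z_\ell+\langle b_{\ell+1}\cdot\tilde p_{\ell+1}\rangle.$$
Since $|b_\ell|\le(3+\Lambda)^{L-\ell}$, we get for $\Lambda\ge1$ and $1\le\ell<L$
$$\beta_\ell\cdot\bar z_\ell\ge F-C\Lambda^{L-\ell},\qquad\bar q_\ell\cdot\bar z_\ell\ge F-C\Lambda^{L-\ell-1}.\tag{8}$$
By (2), we also have $dF/d\Lambda\ge\dot\Lambda$.

**Step 1: the flow starts.** For $\Lambda\le1$, Lemma A.2 gives $\|z_{L-1}\|\ge2^{-L}-C\Lambda-o(1)$. Lemma A.1(b) gives $\|z_{L-1}\|^2\le|\bar z_{L-1}|^2+C|\bar z_{L-1}|^{2/3}+o(1)$. So until $\Lambda$ reaches some positive constant,
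$$\dot\Lambda\ge|\dot W_L|=|\bar z_{L-1}|+o(1)\ge c.$$
Since $F$ starts at $o(1)$, at that point $F\ge c$.

Afterwards $\dot\Lambda\ge|\dot W_L|\ge F/(3+\Lambda)$ by (2), so $F/(3+\Lambda)$ is nondecreasing. Thus $\dot\Lambda\ge c$ throughout, and the elapsed time is at most $CR$. This gives $|\Delta_1|=o(1)$, so the flow reaches $r=R$.

**Step 2: growth persists.** Fix $1\le k\le L-1$ and put $\ell=L-k$. For $\Lambda\ge1$ define
$$B_k=(3+\Lambda/\sqrt k)^k,\qquad\varphi_k=\frac F{B_k},\qquad\omega_k=\frac{C_0}{\Lambda\varphi_k},\qquad\chi_k=\frac{|\bar z_\ell|}{\varphi_k},$$
where $C_0$ is a large constant. The AM-GM inequality gives $|q_\ell|\le B_k$. Suppose that $\omega_k\le1/2$. Then (8) gives
$$\bar q_\ell\cdot\bar z_\ell\ge(1-\omega_k)F,\qquad\text{and hence}\qquad\chi_k\ge1-\omega_k.\tag{9}$$
It also gives $|\beta_j||\bar z_j|\ge(1-\omega_k)F$ for $\ell<j<L$. By (7), AM-GM and the regrouping in Section 3.2,
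$$\Big(\sum_{j>\ell}|\dot W_j|^2\Big)^{1/2}\ge\sqrt k\,\Big(|\bar z_\ell|\,\big((1-\omega_k)F\big)^{k-1}\Big)^{1/k}-o(1)=\frac{kF}{\Lambda+3\sqrt k}\,\chi_k^{1/k}(1-\omega_k)^{1-1/k}-o(1).\tag{10}$$
Since $d\log B_k/d\Lambda=k/(\Lambda+3\sqrt k)$, inequalities (9) and (10) imply
$$d\varphi_k/d\Lambda\ge-LC_0/\Lambda^2.$$

Say that *level $k$ is reached at* $\Lambda_k\ge1$ if $\varphi_k\ge(L+3)C_0/\Lambda_k$ there. Integrating the last inequality and using continuity, we then have
$$\varphi_k\ge3C_0/\Lambda_k\quad\text{and}\quad\omega_k\le\Lambda_k/(3\Lambda)\qquad\text{for all }\Lambda\ge\Lambda_k.\tag{11}$$

**Step 3: the next layer joins.** We show by induction that every level $k\le L-1$ is reached at some $\Lambda_k\le C$. Level 1 follows from Step 1, since $\varphi_1\ge c$.

Suppose level $k\le L-2$ has been reached, so that $\ell\ge2$. We have $\varphi_{k+1}\ge c\varphi_k/\Lambda$. It therefore suffices to show that $\varphi_k$ exceeds a given constant $C_1$ at a bounded value of $\Lambda$. Consider a time at which $\varphi_k\le C_1$, and let $\xi>0$ be a small constant. By (11), we may assume that $\omega_k\le\xi$.

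Suppose first that $\chi_k\le1+\xi$. By (9) and (11), $|\bar z_\ell|\ge c$. Let $v=\bar z_\ell/|\bar z_\ell|$. Then (9) gives $\bar q_\ell\cdot v\ge(1-2\xi)B_k$. Since $|q_\ell|\le B_k$,
$$\|q_\ell-B_kv\|\le2\sqrt\xi\,B_k.$$
Next, $|\bar z_\ell|=\langle v^\top D_\ell z_\ell\rangle\le\|D_\ell v\|\,\|z_\ell\|$. Therefore
$$\langle v^\top D_\ell v\rangle\ge\|D_\ell v\|^2\ge\frac{|\bar z_\ell|^2}{|\bar z_\ell|^2+C}\ge c.$$
By Lemma A.1(c), $\langle y\,v^\top D_\ell v\rangle\ge c-o(1)$. If $\xi$ is small enough, it follows that
$$|\beta_\ell|\ge\langle y\,v^\top D_\ell q_\ell\rangle\ge\big(c-o(1)-2\Gamma\sqrt\xi\big)B_k\ge cB_k.$$

By (7) and Lemma A.1(b),
$$c\le|\bar z_\ell|\le\|p_\ell\|\le(3+\Lambda)|\bar z_{\ell-1}|+C|\bar z_{\ell-1}|^{1/3}+o(1).$$
This forces $|\bar z_{\ell-1}|\ge c/\Lambda$. Using (7) and $\varphi_k\le C_1$, we conclude that
$$|\dot W_\ell|\ge cB_k/\Lambda\ge cF/\Lambda.$$
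This term contributes to $\dot\Lambda^2$ in addition to the terms in (10).

If instead $\chi_k>1+\xi$, then (10) itself gains a constant factor. In both cases, once $\Lambda$ exceeds a constant,
$$\dot\Lambda\ge\frac{(k+c)F}{\Lambda+3\sqrt k},\qquad\text{so}\qquad\frac{d\log\varphi_k}{d\Lambda}\ge\frac c{\Lambda+3\sqrt k}.$$
Together with (11), this shows that $\varphi_k$ exceeds $C_1$ at a bounded value of $\Lambda$, which completes the induction.

**Step 4: alignment.** Take $k=L-1$. For bounded $r$ the conclusions of the theorem hold after enlarging $C$, so let $r$ be large. We have $|\bar z_1|=\gamma+o(1)$ and $\omega_k\le C/r$. Thus (10) gives $dF^{1/k}/dr\ge\gamma^{1/k}(1-C/r)$, and so
$$F^{1/k}\ge\gamma^{1/k}(r-C\log r).$$

Let $Q=\Delta_L\sigma(\cdots\sigma(\Delta_2u_1))$. By AM-GM, $Q\le r^k$. By (7) and Lemma A.1(a), $\|p_2-\gamma\Delta_2u_1\|\le C$. Replacing each later $W_\ell$ by $\Delta_\ell$ then gives $\|f-\gamma Q\|\le Cr^{k-1}$. Hence
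$$r-C\log r\le Q^{1/k}\le r,$$
which proves the claim about $f$.

For $1<\ell<L$, let $u_\ell$ be the unit vector along $\sigma(\Delta_\ell u_{\ell-1})$. The $k$ positive numbers $u_\ell^\top\Delta_\ell u_{\ell-1}$, for $2\le\ell\le L$, have product $Q$, so their sum is at least $kQ^{1/k}$. Therefore
$$\sum_{\ell\ge2}|\Delta_\ell-ru_\ell u_{\ell-1}^\top|^2\le2kr^2-2krQ^{1/k}\le Cr\log r.\qquad∎$$

### A.4 Speed of the Escape

We turn to Theorem 3.1. Fix $R$ large in terms of $L,\Gamma,K,\varepsilon$, and then take $d$ large. Let $t_R$ be the time at which $r=R$. For $t\ge t_R$ define
$$\rho_1=|W_1|,\qquad\rho_\ell=5+|\Delta_\ell(t_R)|+\int_{t_R}^t|\dot W_\ell|\quad(\ell\ge2),$$
$$M_\ell=\sqrt\kappa\,\rho_1\cdots\rho_\ell,\qquad\psi=F/M_L,\qquad\alpha=|W_L|.$$
Then $\|z_\ell\|\le M_\ell$, and $\alpha\dot\alpha=\rho_1\dot\rho_1=F$. From (1) and (3),
$$|\dot W_1|\le\Gamma M_L/\rho_1,\qquad|\dot W_\ell|_*\le\Gamma M_L/\rho_\ell\quad(\ell\ge2).\tag{12}$$

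For $\ell\ge2$, split $W_\ell=\Delta_\ell+W_\ell^0$ in (2). This gives
$$\rho_\ell\dot\rho_\ell=\rho_\ell|\dot W_\ell|\ge F-3\Gamma M_L/\rho_\ell.\tag{13}$$
For the first layer, $|\dot W_1|^2\ge F^2/\rho_1^2=F\dot\rho_1/\rho_1$. Summing over layers,
$$\dot F\ge F\sum_{\ell\ge1}\frac{\dot\rho_\ell}{\rho_\ell}-3\Gamma M_L\sum_{\ell\ge2}\frac{\dot\rho_\ell}{\rho_\ell^2}.$$
In other words, $\psi-3\Gamma\sum_{\ell\ge2}1/\rho_\ell$ is nondecreasing.

At time $t_R$, Theorem 3.2 shows that $F/(\gamma R^{L-1})$, $\alpha/R$ and $\rho_\ell/R$ for $\ell\ge2$ are all $1+O(\sqrt{\log R/R})$. By Lemma A.2, $\rho_1=(1+o(1))\sqrt d$ at that time. For large $R$ we obtain, for all $t\ge t_R$,
$$\psi\ge\frac{(1-\varepsilon)\gamma}{\sqrt{\kappa d}}\ge\frac1{\sqrt{7K}}.\tag{14}$$
Now (13) gives $\rho_\ell\dot\rho_\ell\ge0.81\,\alpha\dot\alpha$. Comparing with the values at $t_R$,
$$\rho_\ell\ge0.9\,\alpha\ \text{ for all }\ell,\qquad\rho_1\ge\alpha,\qquad\rho_L\ge\alpha.\tag{15}$$

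Thus $\alpha\dot\alpha=F$ is at least a positive multiple of $\alpha^L$, and $\alpha$ diverges in finite time. By (2), $|W_\ell|/\alpha\to1$ for every $\ell$, so $\liminf\rho_\ell/\alpha\ge1$. Hence
$$s_\infty=\lim F/\alpha^L\ge(1-\varepsilon)\gamma/\sqrt d.$$
Together with $s^*\le\Gamma\sqrt{K/d}$, this proves part 1. ∎

### A.5 Low Rank Bias

**Lemma A.3.** *Let $\Phi(v,w)=|v||w|\,(|v||w|-v\cdot w)$. Then $\Phi(\sigma(v),\sigma(w))\le\Phi(v,w)$. If $v,w\ge0$ and the two largest singular values of $W$ satisfy $s_1^2+s_2^2\le\rho^2$, then $\Phi(Wv,Ww)\le\frac12\rho^4\Phi(v,w)$.*

**Proof.** We have $|v||w|-v\cdot w=\inf_{t>0}\frac12|tv-w/t|^2$. The ReLU is homogeneous and 1-Lipschitz, so it increases neither factor of $\Phi$.

For the second claim, normalize so that $|v|=|w|=\rho=1$. If $Wv\cdot Ww\ge0$, then
$$\Phi(Wv,Ww)\le|Wv|^2|Ww|^2-(Wv\cdot Ww)^2\le s_1^2s_2^2\big(1-(v\cdot w)^2\big)\le\tfrac12(1-v\cdot w).$$

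Otherwise, put $e_\pm=(v\pm w)/2$. These vectors are orthogonal, with $|e_+|^2+|e_-|^2=1$ and $|e_+|\ge|e_-|$. Write $|We_\pm|^2=t_\pm|e_\pm|^2$, so that $t_++t_-\le1$. Since $Wv\cdot Ww=t_+|e_+|^2-t_-|e_-|^2$ is negative, $t_+<t_-$. Therefore
$$|Wv||Ww|\le t_+|e_+|^2+t_-|e_-|^2\le\tfrac12,\qquad|Wv||Ww|-Wv\cdot Ww\le2t_-|e_-|^2\le1-v\cdot w.\qquad∎$$

Since $3\sqrt2<5$, the lemma applies to $W_\ell$ with $\rho=\rho_\ell$ for $\ell\ge2$.

Fix a hidden layer $\ell$ and let $\Sigma=\langle z_\ell z_\ell^\top\rangle$. As in Bantzis et al. (2025), the Perron–Frobenius theorem provides a nonnegative unit top eigenvector $u$. Write $z_\ell=hu+e$, where $h=u\cdot z_\ell\ge0$. Then
$$\|z_\ell\|^2\|e\|^2\le(\mathrm{Tr}\,\Sigma)^2-\mathrm{Tr}\,\Sigma^2\le\frac2{N^2}\sum_{i,j}\Phi\big(z_\ell(x_i),z_\ell(x_j)\big)\le2^{2-\ell}M_\ell^4.$$
Moreover $F\le\Gamma\|z_\ell\|M_L/M_\ell$, so $\|z_\ell\|\ge\psi M_\ell/\Gamma$. With (14), this gives
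$$\|e\|\le\lambda_\ell\,\frac{\psi M_\ell}\Gamma\le\lambda_\ell\|z_\ell\|,\qquad\lambda_\ell=14K\Gamma^2\,2^{-\ell/2}.\tag{16}$$

The ratio $\|e\|^2/\|z_\ell\|^2$ is the one in part 2. It is scale invariant, and the activations are nonzero at a limit direction because $s_\infty>0$. The bound therefore passes to the limit. ∎

### A.6 Sign of the Escape

Let $a=W_L^\top$, $\alpha_-=|a_-|$ and $z=z_{L-2}$. We must show that $\alpha_-/\alpha\to0$. We use the increasing quantity $\alpha$ as a clock. In this subsection constants $C$ may depend on $K$ and $R$, but not on $d$ or $n$.

Let $V$ be $W_{L-1}$ with the rows for which $a_j\ge0$ set to zero, and let $\Delta_V$ be the same restriction of $\Delta_{L-1}$. The neurons with negative output weight subtract
$$\hat f=a_-\cdot\sigma(Vz)$$
from the output, so $\hat f\ge0$ and $f\ge-\hat f$. By (1),
$$\alpha_-\dot\alpha_-=-\langle y\hat f\rangle.\tag{17}$$

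At time $t_R$ we have $|\Delta_{L-1}|_*\le C$, since $t_R\le C$ and $|\dot W_{L-1}|_*\le C$ until then. By (12), (14) and (15), $|\Delta_{L-1}|_*\le C\alpha$ afterwards. Summing the balancedness identity over the neurons with $a_j<0$ gives $|\Delta_V|^2\le\alpha_-^2+6|\Delta_{L-1}|_*$. Hence
$$|V|_{op}\le3+|\Delta_V|\le\alpha_-+C\sqrt\alpha.\tag{18}$$
We will also use that, by (15),
$$\psi M_{L-2}=\frac F{\rho_{L-1}\rho_L}\le\frac{\dot\alpha}{0.9\,\alpha}.\tag{19}$$

#### A.6.1 Deep networks

Assume (a), so that $\lambda_{L-2}\le7/16$. Decompose $z=hu+e$ as in A.5. Since $h\ge0$, inequality (16) gives
$$\big|F-\langle yh\rangle\;a\cdot\sigma(W_{L-1}u)\big|\le\Gamma\rho_{L-1}\rho_L\|e\|\le\tfrac7{16}F.$$
In particular $\langle yh\rangle$ never vanishes. Since $\|e\|<\|z\|/2$, the top eigenvalue of $\Sigma$ is simple, so $\langle yh\rangle$ is continuous in time. Its sign is therefore constant.

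If this sign were negative, we would have
$$\tfrac9{16}F\le\Gamma M_{L-2}\,\rho_{L-1}\alpha_-\le\frac\Gamma\psi\,\frac{\alpha_-}\alpha\,F.$$
This fails at $t_R$ for large $R$, because there $\alpha_-/\alpha=O(\sqrt{\log R/R})$ by Theorem 3.2. Thus $\langle yh\rangle>0$ at all later times, and
$$-\langle y\hat f\rangle\le-\langle yh\rangle\,a_-\cdot\sigma(Vu)+\Gamma\alpha_-|V|_{op}\|e\|\le\tfrac7{16}\,\alpha_-|V|_{op}\,\psi M_{L-2}.$$
By (17)–(19),
$$\frac{d\alpha_-}{d\alpha}\le0.49\,\frac{\alpha_-+C\sqrt\alpha}\alpha.$$
Hence $\alpha_-\le C\sqrt\alpha$, which proves part 3 under (a).

#### A.6.2 Orthogonal classes

Assume (b). We treat three successive ranges of $\alpha$.

*While the first layer is nearly frozen.* Let $\alpha\le c_1\sqrt d$, with $c_1$ a small constant. By (12) and (14), $|\Delta_1|\le1+C\alpha^2/\sqrt d$. Comparing with the initialization and using Lemma A.1(a),
$$[\tilde z_1]\le o(1)+\sqrt\kappa\,|\Delta_1|\le o(1)+Cc_1^2.$$
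Also $M_1\ge1/2$, because $\kappa\ge1/d$.

If $L=3$, then (3) gives $\|V\tilde z\|\le3M_1+|\Delta_V|[\tilde z_1]$. If $L\ge4$, it gives $\|\tilde z_2\|\le3M_1+\rho_2[\tilde z_1]$, and we propagate this bound through the later layers. In both cases,
$$\|V\tilde z\|\le\Big(3+\big(3/\rho_2+2[\tilde z_1]\big)\big(3+|\Delta_V|\big)\Big)M_{L-2}.$$
Since $\hat f\ge0$ and $\langle y\rangle=1$,
$$-\langle y\hat f\rangle\le\Gamma\|\hat f-\langle\hat f\rangle\|\le\Gamma\alpha_-\|V\tilde z\|.$$
Choose $R$ large, then $c_1$ small and $d$ large, so that $\Gamma\sqrt{7K}\,(3/\rho_2+2[\tilde z_1])\le1/5$. Then (14) and (17)–(19) give
$$\frac{d\alpha_-}{d\alpha}\le\frac{\alpha_-}{4\alpha}+\frac C{\sqrt\alpha}.$$
Hence $\alpha_-\le C\sqrt\alpha$ in this range.

*While the first layer starts to move.* Let $\Pi$ be the orthogonal projection onto the span of the inputs with negative labels, and let $\rho_-=|W_1\Pi|\le\rho_1$. By (b),
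$$\rho_-\dot\rho_-=-\langle y_-f\rangle\le\langle y_-\hat f\rangle.$$
By (17), also $\alpha_-\dot\alpha_-\le\langle y_-\hat f\rangle$. Finally,
$$\langle y_-\hat f\rangle\le\Gamma\alpha_-|V|_{op}\,\frac{\rho_-}{\rho_1}\,M_{L-2}.$$
Put $U=\alpha_-+\sqrt\alpha$. By (14), (18) and (19), there is a constant $C_2\geq1$ such that for all $t\ge t_R$,
$$\frac{dU}{d\alpha}\le\Big(\frac12+C_2\frac{\rho_-}{\rho_1}\Big)\frac U\alpha,\qquad\frac{d\rho_-^2}{d\alpha}\le C_2\frac{U^2}\alpha.\tag{20}$$
On the range $c_1\sqrt d\le\alpha\le12C_2\sqrt d$, the first inequality shows that $U$ grows by at most a constant factor. Thus $U\le C_3\alpha^{3/4}$ from time $t_R$ until $\alpha=12C_2\sqrt d$, with $C_3$ independent of $d$.

*Afterwards.* At time $t_R$ we have $\rho_-^2\le2d$. As long as $U\le C_3\alpha^{3/4}$, the second inequality in (20) gives $\rho_-^2\le2d+C\alpha^{3/2}$. For $\alpha\ge12C_2\sqrt d$ and large $d$, this implies
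$$\frac{\rho_-^2}{\rho_1^2}\le\frac1{72C_2^2}+\frac C{\sqrt\alpha}<\frac1{16C_2^2}.$$
Conversely, as long as $\rho_-/\rho_1\le1/(4C_2)$, the first inequality in (20) preserves the bound $U\le C_3\alpha^{3/4}$. By continuity, both bounds hold until the end of the trajectory. Hence $\alpha_-/\alpha\to0$, which completes the proof of Theorem 3.1. ∎

## B Supporting material for Section 4

**Proof of Proposition 4.1.** Let $|y_\pm|$ be the Euclidean norms of the two parts of the label vector, and assume by symmetry that $|y_+|\ge|y_-|$. A neuron with weights $(w,a)$ contributes at most $|a||w||y_+|/N$ to $F$, with equality for $a>0$ and $w$ along $\sum_i(y_i)_+x_i$. Thus $s^*=|y_+|/N$.

With probability at least $1-(1-2^{-N-1})^n$, some neuron starts with $a>0$, with $w\cdot x_i>0$ for all $y_i>0$, and with $w\cdot x_i<0$ for all other $i$. It keeps these signs under (1). Its output weight satisfies $\ddot a=(s^*)^2a$ with $a,\dot a>0$, so it grows like $e^{s^*t}$.

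On the other hand, (2) gives $\partial_t\log|\theta|=s(\theta)\le s_\infty$. Therefore $s_\infty=s^*$. ∎
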